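# Optimal Approximation Ratios for Manifold-based Distributionally Robust Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Manifold-based *Distributionally Robust Optimization (DRO)* protects a classifier against perturbations that stay on the data manifold. Its transport cost involves the geodesic distance, which is rarely available. Huang & Ding (2025) replaced this distance by the accumulated length of an ascent trajectory. For a $\beta$-smooth loss and a penalty $\nu>\beta$, they stated an approximation ratio that behaves as $1+\Theta(\sqrt{\beta/\nu})$ for large $\nu$. We determine how accurate this approach can be. Put $a=\beta/(2\nu)$. On every complete manifold and for every $a<1$, a single gradient step gives the ratio $1+a^3/(1-a)$. With more steps the ratio approaches $1+a^3/3+O(a^4)$. The exponent $3$, the coefficient $1/3$ and the range $a<1$ are all optimal among algorithms that explore the manifold through subexponentially many local queries. If the whole manifold is known, the optimal ratio becomes $1+\Theta(a^4)$. Our guarantees assume neither a curvature bound nor concavity of the inner problem.

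## 1 INTRODUCTION

A classifier is often tested on data whose distribution differs from that of its training set. **Wasserstein DRO (WDRO)** prepares for this by training against an adversary who pays to move the samples (Sinha et al., 2018; Gao & Kleywegt, 2023). In the **manifold-based WDRO (MWDRO)** model of Huang & Ding (2025), the adversary must remain on a data manifold and pays $\nu$ times the squared geodesic distance.

A learned representation can supply tangent directions, but distances depend on the global shape of the manifold. Huang & Ding therefore charge the adversary for the length of the trajectory that it actually follows. Their Theorem 1 states that, for $\nu>\beta$, the resulting model is optimal up to the factor

$$c''=\kappa^2(\sqrt\kappa+\sqrt{\kappa-1})^4,\qquad \kappa=\frac{\nu+\beta}{\nu-\beta}. \tag{1}$$

This factor is about $882$ at $\nu=2\beta$ and about $5.1$ at $\nu=17\beta$. In terms of $a=\beta/(2\nu)$, it equals $1+8\sqrt a+O(a)$.

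Their argument also needs the inner objective to be geodesically strongly concave (their Proposition 2). Smoothness of the loss does not imply this: it fails for a constant loss on a sphere. A guarantee for general data manifolds must therefore compare a local trajectory with the *global* maximum of a nonconcave function. We give such a comparison and show that it is sharp. Our contributions are as follows.

1. **A third-order guarantee on every complete manifold.** We take $K$ gradient steps and charge for their accumulated length. For all $\nu>\beta/2$, the ratio is $1+a^3/(1-a)$ when $K=1$, and it tends to $1+\frac{a^3(1+a)}{3(1-a)}$ as $K\to\infty$ (Theorem 1). The trajectory also certifies its own error, even with inexact gradients (Lemma 1).

2. **A matching lower bound.** With subexponentially many local queries, no randomized algorithm beats $\frac{1+\tan a}{1+a}=1+\frac{a^3}{3}+O(a^4)$ for $a\le\pi/4$. The optimal ratio is $1+\Theta(a^3/(1-a))$ throughout $0<a<1$, and no finite ratio is possible for $a\ge1$ (Theorem 2).

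3. **The value of knowing the manifold.** Full knowledge of the geometry, including exact distances, gains exactly one power of $a$ as $a\to0$ (Theorem 3).

### 1.1 RELATIONS TO OTHER METHODS

In Euclidean space the inner problem is strongly concave for $\nu>\beta/2$ and can be solved to any accuracy (Sinha et al., 2018). Our one-step bound shows that an estimate familiar from that setting survives the loss of concavity. First-order expansions of WDRO lead to gradient penalties and one-step attacks (Bartl et al., 2021; Bai et al., 2023; Gao et al., 2024). In our setting a gradient penalty gives the ratio $1+O(a^2)$ (Remark 1). Higher-order expansions treat Euclidean data under additional differentiability (García Trillos & García Trillos, 2021; Sauldubois, 2026).

Liu et al. (2022) represent the data geometry by a graph. Dixit et al. (2026) study ascent–descent for DRO under bounded curvature and local strong concavity. Martínez-Rubio et al. (2024) compute Riemannian proximal points using curvature bounds and the logarithm map. The lower bounds of Criscitiello & Boumal (2023) concern unknown convex functions on a known space. In our Theorem 2 the losses are known and the space is unknown.

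The accumulated-length idea is due to Huang & Ding (2025). Our upper bound combines two classical tools for gradient flows, the energy identity and the distance estimate between trajectories (see Ambrosio et al., 2008). Our lower bounds use the standard device of hiding a direction in high dimension (see Nemirovski & Yudin, 1983), together with a spiral embedding in the manner of Nash (1954).

## 2 PRELIMINARIES

**Notations.** Let $P_{\rm tr}$ be the empirical distribution of samples $p_1,\dots,p_n\in\mathcal M$, and let $\ell(\theta,\cdot)$ be the loss of the model $\theta\in\Theta$. Labels are not perturbed and are omitted from the notation. We write $\mathrm{d_g}$ for the geodesic distance, $\mathrm{Exp}$ for the exponential map, $\mathrm T_{\mathcal M}(q)$ for a tangent space, and $\nabla$ for the Riemannian gradient in the data variable. Finally, $s_+=\max\{s,0\}$.

**Assumption 1** *$\mathcal M$ is a smooth, connected, complete manifold embedded in $\mathbb R^d$, with the induced metric.*

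**Definition 1 (Geodesic smoothness)** *A $C^1$ function $f$ is $\beta$-smooth if*

$$\|\mathrm P_\gamma\nabla f(x)-\nabla f(y)\|\le\beta\,\mathrm{length}(\gamma)$$

*for every geodesic segment $\gamma$ from $x$ to $y$, where $\mathrm P_\gamma$ is parallel transport.*

For a function with locally Lipschitz gradient, this means $\|\mathrm{Hess}f\|\le\beta$ almost everywhere. Integration along a geodesic gives

$$|f(\mathrm{Exp}_x v)-f(x)-\langle\nabla f(x),v\rangle|\le\tfrac\beta2\|v\|^2. \tag{2}$$

**Assumption 2** *Every $\ell(\theta,\cdot)$ is nonnegative and $\beta$-smooth, where $\beta>0$.*

Huang & Ding display only the upper half of Eq.(2) in their definition of smoothness. Their proof of Theorem 1 uses both halves, as well as nonnegativity, so we state these requirements explicitly.

## 3 THE FORMULATION: MANIFOLD-BASED WDRO

For a penalty $\nu>0$, the surrogate loss and the training objective are

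$$\ell_s(\theta,p,\nu)=\sup_{q\in\mathcal M}\big[\ell(\theta,q)-\nu\,\mathrm{d_g^2}(p,q)\big],\qquad \mathcal L_s(\theta)=\mathbb E_{P_{\rm tr}}\ell_s(\theta,p_i,\nu). \tag{3}$$

Let $\mathcal L^\delta_{DR}(\theta)$ be the largest expected loss within geodesic $2$-Wasserstein distance $\delta$ of $P_{\rm tr}$. Integrating Eq.(3) against a transport plan gives $\mathcal L^\delta_{DR}(\theta)\le\nu\delta^2+\mathcal L_s(\theta)$.

As in Huang & Ding (2025), we fix $\nu$. We say that $\hat\theta$ **has ratio $\rho$** if $\mathcal L_s(\hat\theta)\le\rho\inf_\theta\mathcal L_s(\theta)$. Throughout, $a=\beta/(2\nu)$.

**Remark 1** *Two elementary benchmarks are useful. Let $a<1$ and $S=\|\nabla\ell(\theta,p)\|$. Eq.(2) with $v=-\nabla\ell(\theta,p)/\beta$ and nonnegativity give*

$$S^2\le2\beta\,\ell(\theta,p). \tag{4}$$

*Eq.(2) also places $\ell_s-\ell$ between $\frac{aS^2}{2\beta(1+a)}$ and $\frac{aS^2}{2\beta(1-a)}$. Hence minimizing the empirical loss has ratio $1/(1-a)$. Adding the smaller of the two terms as a gradient penalty gives the ratio $1+\frac{2a^2}{(1-a)(1+2a)}$. Both already improve on Eq.(1), so the real task is to get below order $a^2$.*

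## 4 OUR APPROACH FOR SOLVING MWDRO

Section 4.1 explains the idea, Section 4.2 gives the algorithm and its guarantee, and Section 4.3 shows that the guarantee is optimal.

### 4.1 THE OVERVIEW OF OUR APPROACH

**High-level idea.** Rescale so that $\beta=1$, and write $f=\ell(\theta,\cdot)$. Then $\ell_s$ is the supremum, over curves $x:[0,a]\to\mathcal M$ starting at $p$, of

$$A(x):=f(x(a))-\frac12\int_0^a\|\dot x\|^2=f(p)+\frac12\int_0^a\Big(\|\nabla f(x)\|^2-\|\dot x-\nabla f(x)\|^2\Big). \tag{5}$$

A curve can beat the gradient flow only by reaching points where the gradient is larger, and it pays quadratically for departing from the flow. The Hessian of $f$ controls both how fast the two curves separate and how much the gradient gains from this separation. The comparison thus reduces to a scalar quadratic problem in which curvature does not appear.

### 4.2 THE ALGORITHM AND ITS GUARANTEE

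---

**Algorithm 1** Ascent with a fixed time budget

---

**Input:** a model $\theta$, a sample $p$, a penalty $\nu$, and an integer $K\ge1$.

1. Set $q^0=p$, $\mathtt{pt}^0=0$ and $\eta=1/(2\nu K)$.
2. For $k=0,\dots,K-1$, set
$$v^k=\nabla\ell(\theta,q^k),\qquad q^{k+1}=\mathrm{Exp}_{q^k}(\eta v^k),\qquad \mathtt{pt}^{k+1}=\mathtt{pt}^k+\eta\|v^k\|.$$

**Output:** $q^K$ and $\hat\ell_K(\theta,p)=\ell(\theta,q^K)-\nu(\mathtt{pt}^K)^2$.

---

The `Evolve` routine of Huang & Ding runs until convergence and needs the direction of the geodesic back to $p$ at each step. Algorithm 1 stops after a fixed total time and never uses that direction. Its error is controlled by the lengths it has already recorded.

**Lemma 1** *Suppose Assumptions 1 and 2 hold and $\nu>\beta/2$. Run Algorithm 1 with any tangent vectors satisfying $\|v^k-\nabla\ell(\theta,q^k)\|\le\zeta$. Then*

$$0\le\ell_s(\theta,p,\nu)-\hat\ell_K(\theta,p)\le\frac1{2(2\nu-\beta)K}\sum_{k=0}^{K-1}\Big(\zeta+\beta(\mathtt{pt}^K-\mathtt{pt}^k)\Big)^2. \tag{6}$$

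*Moreover, if $K=1$ and $\zeta=0$, every $q$ with $\ell(\theta,q)-\nu\,\mathrm{d_g^2}(p,q)\ge\hat\ell_1(\theta,p)$ satisfies $\mathrm{d_g}(q,q^1)\le\frac{2a}{1-a}\mathtt{pt}^1$.*

The tolerance $\zeta$ covers gradients projected onto a learned subspace of the tangent space, as in Huang & Ding (2025, Theorem 2). With exact gradients we obtain our main result.

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $a=\beta/(2\nu)<1$. Let $\widehat{\mathcal L}_K(\theta)=\mathbb E_{P_{\rm tr}}\hat\ell_K(\theta,p_i)$ and*

$$\rho_K=1+\frac{(K+1)(2K+1)}{6K^2}\Big(1+a-\frac aK\Big)\frac{a^3}{1-a}.$$

*Then $\hat\ell_K\le\ell_s\le\rho_K\hat\ell_K$ for every $\theta$ and $p$. Consequently, every minimizer $\hat\theta$ of $\widehat{\mathcal L}_K$ satisfies*

$$\mathbb E_{P_{\rm tr}}\ell_s(\hat\theta,p_i,\nu)\le\rho_K\times\inf_\theta\mathbb E_{P_{\rm tr}}\ell_s(\theta,p_i,\nu).$$

*In particular, $\rho_1=1+\frac{a^3}{1-a}$ and $\rho_\infty:=\lim_{K}\rho_K=1+\frac{a^3(1+a)}{3(1-a)}$.*

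Appendix A proves both statements. Table 1 compares the ratios.

Table 1: Approximation ratios, rounded.

| Penalty | Eq.(1) | $\rho_1$ | $\rho_\infty$ | Lower bound (Theorem 2) |
|---|---|---|---|---|
| $\nu=\beta$ | not applicable | $1.25$ | $1.125$ | $1.031$ |
| $\nu=2\beta$ | $882$ | $1.021$ | $1.0087$ | $1.0043$ |
| $\nu=17\beta$ | $5.1$ | $1.000026$ | $1.0000090$ | $1.0000082$ |

**Remark 2** *Any estimate lying between $\hat\ell_1$ and $\ell_s$ inherits the ratio $\rho_1$. This includes the original `Evolve` routine, provided that its first step size is $1/(2\nu)$ and it reports the largest value of $\ell(\theta,q^k)-\nu(\mathtt{pt}^k)^2$ along its run. Theorem 1 also yields the computable certificate $\mathcal L^\delta_{DR}(\theta)\le\nu\delta^2+\rho_K\widehat{\mathcal L}_K(\theta)$ for all $\theta$ and $\delta$. As in Huang & Ding's theorem, the cost of minimizing over $\theta$ is a separate question.*

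### 4.3 OPTIMALITY OF THE GUARANTEE

**Definition 2 (Local algorithm)** *A local algorithm knows $\nu$, $\beta$, the samples, and the losses as functions on $\mathbb R^d$. It learns about $\mathcal M$ through adaptive queries $(y,v)\in\mathbb R^d\times\mathbb R^d$. If $y\in\mathcal M$ and $v\in\mathrm T_{\mathcal M}(y)$, let $C$ be the entire geodesic $t\mapsto\mathrm{Exp}_y(tv)$. Otherwise let $C=\{y\}$. The answer consists of $C$ and the germ of $\mathcal M$ along $C$. Thus two manifolds that agree on an ambient open set containing $C$ give the same answer. Randomness and computation are unrestricted.*

These queries provide tangent spaces, exponential maps, parallel transport and curvature. Algorithm 1 uses $O(K)$ of them per pair $(\theta,p)$. Define

$$\underline\rho(a)=\begin{cases}\dfrac{1+\tan a}{1+a},&0<a\le\pi/4,\\[2mm] 1+\dfrac{a^3}{200(1-a)},&\pi/4<a<1.\end{cases}$$

**Theorem 2** *Fix $0<a<1$ and $1\le\rho<\underline\rho(a)$. There is $c>0$ such that, for every $d\ge6$, there is a family of instances in $\mathbb R^d$ with the following properties. Each instance has two samples and two models and satisfies Assumptions 1 and 2. For every local algorithm making at most $Q$ queries, there is an instance in the family on which it attains ratio $\rho$ with probability at most $\frac12+Qe^{-c(d-5)}$.*

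**Remark 3** *With subexponentially many queries per pair $(\theta,p)$, the best possible ratio therefore lies between $\underline\rho(a)$ and $\rho_\infty$. Both equal*

$$1+\tfrac13a^3+O(a^4)=1+\tfrac1{24}(\beta/\nu)^3+O\big((\beta/\nu)^4\big),$$

*and both are $1+\Theta(a^3/(1-a))$ uniformly on $(0,1)$. If $\nu\le\beta/2$, apply Theorem 2 with a smoothness constant $\beta'\uparrow2\nu$. These losses are also $\beta$-smooth, so no finite ratio can be guaranteed.*

The instances in Theorem 2 hide a shortcut in the manifold. The next theorem shows how much is gained when the geometry is fully known.

**Theorem 3** *Let $0<a<1$. Suppose that $\mathcal M$ is known, computation is unrestricted, and the losses are accessed through value-and-gradient queries.*

*(i) Under Assumptions 1 and 2, two queries per pair $(\theta,p)$ determine an estimate $\tilde\ell$ with $\tilde\ell\le\ell_s\le\big(1+\frac{8a^4}{(1-a)^2}\big)\tilde\ell$. Any minimizer of its empirical mean has this ratio.*

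*(ii) For every $m\ge3$, there is a fixed manifold of dimension $m+1$ satisfying Assumption 1, with two samples, for which the following holds. For every randomized algorithm making at most $Q$ queries, there are two losses satisfying Assumption 2 on which it attains a ratio below $1+a^4/25600$ with probability at most $\frac12+Q(3/4)^{(m-2)/2}$.*

Theorems 2 and 3 are proved in Appendices B and C.

## 5 CONCLUSION AND FUTURE WORK

Accumulated trajectory length, used with a fixed time budget, gives an MWDRO guarantee whose leading error term is optimal among local methods. Even complete knowledge of the manifold improves the error by only one order.

The exact optimal ratio at a fixed $a$ remains open. Our hard manifolds contain strongly curved regions, so better ratios under a small curvature bound are not excluded. It would also be useful to quantify the effect of replacing the exponential map by a retraction, and to test Algorithm 1 on learned manifolds. We report no experiments here.

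## REFERENCES

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

X. Bai, G. He, Y. Jiang, and J. Obłój. Wasserstein distributional robustness of neural networks. arXiv:2306.09844, 2023.

D. Bartl, S. Drapeau, J. Obłój, and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proceedings of the Royal Society A*, 2021.

C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. arXiv:2306.02959, 2023.

R. Dixit, P. Upadrashta, and A. Cloninger. Riemannian ascent–descent for nonconvex nonconcave minimax landscapes: convergence to basin saddle points and applications to distributionally robust optimization. arXiv:2609.14141, 2026.

R. Gao, X. Chen, and A. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, 2024.

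R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, 2023.

C. García Trillos and N. García Trillos. On the regularized risk of distributionally robust learning over deep neural networks. arXiv:2109.06294, 2021.

J. Huang and H. Ding. An effective manifold-based optimization method for distributionally robust classification. *ICLR*, 2025.

J. Liu, J. Wu, B. Li, and P. Cui. Distributionally robust optimization with data geometry. *NeurIPS*, 2022.

D. Martínez-Rubio, C. Roux, and S. Pokutta. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429, 2024.

J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 1954.

J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 1956.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

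N. Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345, 2026.

A. Sinha, H. Namkoong, R. Volpi, and J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571; conference version in *ICLR*, 2018.

## A PROOFS OF THE APPROXIMATION GUARANTEE

Dividing $\ell$, $\nu$, $\zeta$ and the $v^k$ by $\beta$ leaves the iterates and the ratios unchanged. We may therefore assume $\beta=1$, $\nu=1/(2a)$ and $\eta=a/K$. Write $f=\ell(\theta,\cdot)$.

### A.1 PROOF OF LEMMA 1

Let $x:[0,a]\to\mathcal M$ be the broken geodesic given by $x(k\eta+s)=\mathrm{Exp}_{q^k}(sv^k)$ for $0\le s\le\eta$. Its length is $\mathtt{pt}^K\ge\mathrm{d_g}(p,q^K)$. Together with the Cauchy–Schwarz inequality, this gives

$$A(x)\le\hat\ell_K\le\ell_s. \tag{7}$$

Fix $q\in\mathcal M$ and a constant-speed minimizing geodesic $y:[0,a]\to\mathcal M$ from $p$ to $q$. Then $A(y)=f(q)-\nu\,\mathrm{d_g^2}(p,q)$. Define the following functions of time:

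$$h=\|\nabla f(x)\|,\quad e=\|\dot x-\nabla f(x)\|,\quad w=\|\dot y-\nabla f(y)\|,\quad r=\mathrm{d_g}(x,y).$$

**Separation of the curves.** The function $r$ is Lipschitz. We claim that

$$\dot r\le r+e+w\quad\text{almost everywhere}. \tag{8}$$

Consider an interior time that is not a breakpoint of $x$ and at which $r$ is differentiable. If $r=0$, then $\dot r=0$, because $r\ge0$.

Otherwise take any unit-speed minimizing geodesic $\gamma:[0,r]\to\mathcal M$ from $x$ to $y$. Vary it smoothly so that its endpoints follow the two curves. The varied length bounds the distance from above, with equality at the given time. The first variation formula therefore gives

$$\begin{aligned}\dot r&\le\langle\dot y,\gamma'(r)\rangle-\langle\dot x,\gamma'(0)\rangle\\&\le e+w+\langle\nabla f(y)-\mathrm P_\gamma\nabla f(x),\gamma'(r)\rangle\le e+w+r.\end{aligned}$$

Uniqueness of $\gamma$ was not used, so the argument also applies at cut points.

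Let $R$ solve $\dot R=R+e+w$ with $R(0)=0$. Then $R\ge0$ and $\dot R\ge0$. Eq.(8) and Grönwall's inequality give $r\le R$. Hence $\|\nabla f(y)\|\le h+R$.

**Comparison of the values.** Apply Eq.(5) to both curves and substitute $w=\dot R-R-e$:

$$\begin{aligned}A(y)-A(x)&\le\int_0^a\Big(hR+\tfrac12R^2+\tfrac12e^2-\tfrac12w^2\Big)\\&=\int_0^a\Big((h-e)R+e\dot R+R\dot R-\tfrac12\dot R^2\Big).\end{aligned}$$

We have $h-e\le\|\dot x\|$ and $\int_0^aR\dot R=\frac12R(a)^2\le\frac a2\int_0^a\dot R^2$. Put $b(t)=e(t)+\int_t^a\|\dot x\|$. Exchanging the order of integration in $\int_0^a\|\dot x\|R$ yields

$$A(y)-A(x)\le\int_0^ab\dot R-\frac{1-a}2\int_0^a\dot R^2\le\frac1{2(1-a)}\int_0^ab^2. \tag{9}$$

During step $k$, the velocity $\dot x$ is the parallel transport of $v^k$. Smoothness then gives $e(t)\le\zeta+\int_{k\eta}^t\|\dot x\|$, and so

$$b(t)\le\zeta+\mathtt{pt}^K-\mathtt{pt}^k.$$

Insert this into Eq.(9), take the supremum over $q$, and use Eq.(7). Since $\eta/(1-a)=1/((2\nu-1)K)$, we obtain Eq.(6).

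For the last statement, the hypothesis on $q$ and Eq.(7) give $A(y)\ge A(x)$. The first inequality in Eq.(9) then implies $\|\dot R\|_{L^2}\le2\|b\|_{L^2}/(1-a)$. Here $b\le\mathtt{pt}^1$, so

$$\mathrm{d_g}(q,q^1)\le R(a)\le\sqrt a\,\|\dot R\|_{L^2}\le\frac{2a}{1-a}\mathtt{pt}^1.\qquad\square$$

### A.2 PROOF OF THEOREM 1

Put $h_k=\|\nabla f(q^k)\|$ and $B_k=h_0^2+\eta(1-\eta)\sum_{j=0}^kh_j^2$. By Eq.(2), step $k$ increases $f$ by at least $(\eta-\eta^2/2)h_k^2$. It contributes $\eta h_k^2/2$ to $\frac12\int\|\dot x\|^2$. Eqs.(4) and (7) thus give

$$2\hat\ell_K\ge2A(x)\ge B_{K-1}. \tag{10}$$

We show by induction that $h_k^2\le(1+k\eta)B_k$ for $0\le k\le K-1$. The case $k=0$ is immediate.

An induction step is needed only if $K\ge2$. In that case $\eta\le1/2$, so $1-\eta\ge(1+\eta)^{-2}$. Smoothness gives $h_{k+1}\le(1+\eta)h_k$. With $\mu=1+k\eta$, we obtain

$$B_{k+1}\ge\frac{h_k^2}\mu+\eta(1-\eta)h_{k+1}^2\ge\frac{1+\eta\mu}{\mu(1+\eta)^2}h_{k+1}^2\ge\frac{h_{k+1}^2}{\mu+\eta}.$$

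The last inequality follows from $(1+\eta\mu)(\mu+\eta)-\mu(1+\eta)^2=\eta(\mu-1)^2\ge0$. This completes the induction.

Let $H=\max_{k<K}h_k$. Since $B_k$ is nondecreasing, Eq.(10) gives $H^2\le2(1+a-a/K)\hat\ell_K$. Also $\mathtt{pt}^K-\mathtt{pt}^k\le(K-k)\eta H$. By Lemma 1,

$$0\le\ell_s-\hat\ell_K\le\frac{\eta^3H^2}{2(1-a)}\sum_{j=1}^Kj^2\le(\rho_K-1)\hat\ell_K.$$

Averaging over the samples, we conclude that for every $\theta$,

$$\mathcal L_s(\hat\theta)\le\rho_K\widehat{\mathcal L}_K(\hat\theta)\le\rho_K\widehat{\mathcal L}_K(\theta)\le\rho_K\mathcal L_s(\theta).\qquad\square$$

## B THE LOWER BOUND FOR LOCAL ALGORITHMS

We again normalize $\beta=1$. We first build a planar metric with a shortcut. We then smooth it, hide the shortcut in high dimension, and embed the result.

### B.1 A PLANAR SHORTCUT

For $(t,u)\in\mathbb R^2$, put $\bar u=\min\{u_+,1\}$ and

$$W(t,u)=\min\big\{2t,\ \max\{2t-2,\ (1+\bar u)^2\}\big\}.$$

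Give the half-plane $t>0$ the metric $dt^2/W+du^2$. For a curve starting at $(1/2,0)$, define its **payoff** as its final value of $t$ minus $\mathrm{length}^2/(2a)$.

**Lemma 2** *Let $0<a<1$.*

*(i) If $W(t,u)$ is replaced by $W(t,0)$, the largest payoff is $(1+a)/2$.*

*(ii) For $W$ itself, some curve in $\{u\ge0\}$ has payoff at least $(1+a)/2+a^3/8$.*

*(iii) For $W$ itself, some curve in $\{u\ge0\}$ has payoff at least $\underline\rho(a)(1+a)/2$.*

*Proof.* (i) We have $W(t,0)=1$ on $[1/2,3/2]$ and $W(t,0)=2t-2$ for $t\ge3/2$. The largest $t$ reachable with length $s$ is therefore $1/2+s$ for $s\le1$, and $1+s^2/2$ for $s\ge1$. After subtracting $s^2/(2a)$, the maximum occurs at $s=a$.

(ii) Write $k=1+u$. If $1\le k\le2$ and $k^2\le2t$, then $W\ge k^2$. For $0\le\tau\le a$, take $k=1+a\tau/2$ and $\dot t=k$. Initially $k^2=2t$, and $(k^2)'\le2\dot t$, so $k^2\le2t$ throughout. The squared speed is thus at most $1+a^2/4$. The final value of $t$ is $1/2+a+a^3/4$, which gives the claim.

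(iii) Suppose first that $a\le\pi/4$. For $0\le\tau\le a$, take

$$k=\frac{\cos(a-\tau)}{\cos a}\in[1,\sqrt2],\qquad\dot t=k^2.$$

Since $\dot k=k\tan(a-\tau)\le k$, we again have $k^2\le2t$. The squared speed is at most $k^2+\dot k^2$. By Cauchy–Schwarz, the payoff is at least

$$\frac12+\frac12\int_0^a(k^2-\dot k^2)\,d\tau=\frac12+\frac{\sin2a}{4\cos^2a}=\frac{1+\tan a}2.$$

For $\pi/4<a\le24/25$, part (ii) suffices, because $\frac{a^3}{4(1+a)}\ge\frac{a^3}8\ge\frac{a^3}{200(1-a)}$.

For $a>24/25$, first follow $k=1+\tau/2$, $\dot t=k$ for $0\le\tau\le1$. As in (ii), this reaches $t=7/4$ with length at most $\sqrt5/2$. Then increase $t$ at fixed $u$, using $W\ge2t-2$. For $s\ge\sqrt{3/2}$, the level $t=1+s^2/2$ is reached with total length at most

$$\sqrt5/2+s-\sqrt{3/2}<s-1/10.$$

Choose $s=1/(10(1-a))$, so that $s-1/10=as$. The payoff is at least $1+\frac1{200(1-a)}\ge\underline\rho(a)(1+a)/2$. $\square$

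### B.2 SMOOTH MANIFOLDS AND SMOOTH LOSSES

Fix $0<\epsilon\le1/8$. Let $W_\epsilon$ be the convolution of $W$ with a smooth, even probability density supported in the disc of radius $\epsilon$. The formula for $W$ gives the following properties.

- $W_\epsilon=2t$ for $t\le3/8$, and $W_\epsilon=2t-2$ for $t\ge4$.
- $2t/3\le W_\epsilon\le2t$ for $t>0$.
- $W_\epsilon$ is nondecreasing in $u$. It is independent of $u$ on each of the regions $u\le-\epsilon$ and $u\ge1+\epsilon$.
- $W_\epsilon/W\to1$ uniformly on $t>0$ as $\epsilon\to0$. Indeed, $W$ is Lipschitz, and it is at least $1/4$ wherever the two functions differ.

We also have

$$\frac{|\partial_tW_\epsilon|}2+\frac{(\partial_uW_\epsilon)^2}{4W_\epsilon}\le1\qquad(t>0). \tag{11}$$

Each of the three functions defining $W$ satisfies this inequality almost everywhere on the part of $\{t>0\}$ where it is active. Hence $W$ satisfies it almost everywhere. The left side is jointly convex in the positive function value and its two derivatives. Jensen's inequality therefore gives Eq.(11) for $t>\epsilon$. For smaller $t$, use $W_\epsilon=2t$.

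Let $u_+,u_-:\mathbb R^m\to\mathbb R$ now denote two $1$-Lipschitz functions, each smooth wherever it exceeds $-2\epsilon$. On $\mathbb R\times\mathbb R^m$ define

$$g=N^2dz^2+\|dx\|^2,\qquad N(z,x)^2=\frac{z^2}{W_\epsilon(z^2/2,\,u_{\mathrm{sign}(z)}(x))},\qquad N(0,x)=1. \tag{12}$$

We have $N=1$ for $|z|\le1/2$ and $1\le N^2\le3$ everywhere. Thus $g$ is smooth and complete. For $\theta\in\{+1,-1\}$, set

$$f_\theta(z,x)=\tfrac12(\theta z)_+^2,\qquad p_\theta=(\theta,0).$$

**Lemma 3** *Both functions $f_\theta$ are $1$-smooth for $g$. For any metric $g'\ge g$ and any $a<1$, the surrogate loss of $f_\theta$ at $p_{-\theta}$ is zero.*

*Proof.* On $\theta z>0$, use the coordinate $t=z^2/2$. There $f_\theta=t$ and $g=dt^2/G+\|dx\|^2$, where $G(t,x)=W_\epsilon(t,u_\theta(x))$. The relevant Christoffel symbols are

$$\Gamma^t_{tt}=-\frac{\partial_tG}{2G},\qquad\Gamma^t_{ti}=-\frac{\partial_iG}{2G},\qquad\Gamma^t_{ij}=0.$$

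In the orthonormal frame $(\sqrt G\,\partial_t,\partial_1,\dots,\partial_m)$, it follows that

$$\mathrm{Hess}f_\theta=\begin{pmatrix}D&b^\top\\b&0\end{pmatrix},\qquad D=\frac{\partial_tG}2,\quad b=\frac{\nabla_xG}{2\sqrt G}.$$

The nonzero eigenvalues solve $\mu^2-D\mu-\|b\|^2=0$. Eq.(11) gives $|D|+\|b\|^2\le1$, so they lie in $[-1,1]$. Near $z=0$ the metric is Euclidean, and on $\theta z<0$ the function vanishes. This proves smoothness.

A point with $\theta z>0$ has distance at least $|z|$ from $p_{-\theta}$, so its penalized value is negative. All other penalized values are nonpositive, and $p_{-\theta}$ itself has value zero. $\square$

### B.3 PROOF OF THEOREM 2

**The instances.** Let $m=d-3$. For a sign $\sigma$ and a unit vector $\omega\in\mathbb R^m$, use Eq.(12) with

$$u_\sigma(x)=\frac{\langle\omega,x\rangle-\epsilon\sqrt{1+\|x\|^2}}{1+\epsilon}-\epsilon,\qquad u_{-\sigma}\equiv-1.$$

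Put $\psi=\sqrt{N^2-1/4}$. For $\lambda>0$, let $\mathcal M_{\sigma,\omega}\subset\mathbb R^d$ be the image of

$$\Phi(z,x)=\big(z/2,\ x,\ \lambda\psi\cos(z/\lambda),\ \lambda\psi\sin(z/\lambda)\big).$$

This is a closed smooth graph, and its induced metric is $g_\lambda=g+\lambda^2d\psi^2$.

For fixed $\epsilon$ and $m$, the coefficients of $g$, their first derivatives, and the coefficients of $g^{-1}$ are bounded. For $|z|\ge3$ we have $N^2=z^2/(z^2-2)$. The first two derivatives of $\psi$ are therefore $O((1+|z|)^{-3})$, uniformly in $x$. Hence the Christoffel symbols of $g_\lambda$ and $g$ differ by $O(\lambda^2(1+|z|)^{-6})$. Since $\|df_\theta\|\le|z|$, the two Hessians of $f_\theta$ differ uniformly by $O(\lambda^2)$.

Choose $\lambda$ so small that $g_\lambda\le(1+\epsilon)g$ and both $f_\theta$ are $(1+\epsilon)$-smooth for $g_\lambda$. By symmetry, one choice works for all $\sigma$ and $\omega$. Take the losses $\ell(\theta,\cdot)=f_\theta/(1+\epsilon)$ and the samples $\Phi(p_{\pm1})$. Assumptions 1 and 2 hold. The losses are fixed functions of the first ambient coordinate. The samples do not depend on $(\sigma,\omega)$, since $u_\sigma(0)<-\epsilon$.

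**The gap between the models.** All $o(1)$ terms below refer to $\epsilon\to0$ and are uniform in $m$. By Lemma 3, only the sample $p_\theta$ contributes to $\mathcal L_s(\theta)$.

On the side $-\sigma$ there is no shortcut. Lemma 2(i), the bound $g_\lambda\ge g$, and the uniform convergence of $W_\epsilon/W$ give

$$2\mathcal L_s(-\sigma)\le(1+a)/2+o(1).$$

On the side $\sigma$, lift the curve of Lemma 2(iii) by $z=\sigma\sqrt{2t}$ and $x=u\omega$. Along this fixed compact curve, $u_\sigma(u\omega)\to u$ uniformly. Its length therefore converges to its planar length, and

$$2\mathcal L_s(\sigma)\ge\underline\rho(a)(1+a)/2-o(1).$$

Fix $\epsilon$, depending only on $a$ and $\rho$, so that $\mathcal L_s(\sigma)>\rho\,\mathcal L_s(-\sigma)$. An algorithm now attains ratio $\rho$ only if it outputs $-\sigma$.

**The shortcut is hard to find.** Let $\mathcal M_0$ be the same construction with $u_+=u_-\equiv-1$. It agrees with $\mathcal M_{\sigma,\omega}$ on the open set of ambient points whose $x$-coordinates satisfy $u_\sigma(x)<-\epsilon$.

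Fix the algorithm's random seed and run it on $\mathcal M_0$. The metric of $\mathcal M_0$ is the product of a metric in $z$ and the Euclidean metric in $x$. Thus $x$ is affine along each geodesic. For each query, the $x$-coordinates of the set $C$ consequently lie in a two-dimensional linear subspace $\Pi$.

Now draw $\sigma$ and $\omega$ independently and uniformly. The squared norm of the projection of $\omega$ onto a fixed plane has the $\mathrm{Beta}(1,(m-2)/2)$ distribution. Hence

$$\Pr\big(\|\mathrm{Proj}_\Pi\,\omega\|>s\big)=(1-s^2)^{(m-2)/2},\qquad0<s<1. \tag{13}$$

If this projection has norm at most $\epsilon$, then $u_\sigma<-\epsilon$ on $\Pi$, and the query has the same answer on both manifolds. By a union bound and induction over the queries, the two runs coincide except with probability $Qe^{-\epsilon^2(m-2)/2}$.

The output on $\mathcal M_0$ equals $-\sigma$ with probability at most $1/2$. After averaging over the seed, the mean success probability over the family is at most $\frac12+Qe^{-\epsilon^2(d-5)/2}$. Some instance has success probability no larger than this mean. The theorem follows with $c=\epsilon^2/2$. $\square$

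## C PROOF OF THEOREM 3

We keep the normalization $\beta=1$.

*Proof of (i).* Let $f=\ell(\theta,\cdot)$ and $S=\|\nabla f(p)\|$. Query $p$ and $q^1=\mathrm{Exp}_p(a\nabla f(p))$, and define

$$\tilde\ell=\sup_{v\in\mathrm T_{\mathcal M}(q^1)}\Big[f(q^1)+\langle\nabla f(q^1),v\rangle-\tfrac12\|v\|^2-\nu\,\mathrm{d_g^2}(p,\mathrm{Exp}_{q^1}v)\Big].$$

This is the model value of a composite gradient step (compare Martínez-Rubio et al., 2024, Proposition 5). Eq.(2) gives $\tilde\ell\le\ell_s$. Taking $v=0$ and using Eq.(10) gives $\tilde\ell\ge\hat\ell_1\ge S^2/2$.

By the last statement of Lemma 1, the supremum defining $\ell_s$ may be restricted to points $\mathrm{Exp}_{q^1}v$ with $\|v\|\le2a^2S/(1-a)$. By Eq.(2), the true penalized value at such a point exceeds the bracket above by at most $\|v\|^2$. Therefore

$$\ell_s\le\tilde\ell+\frac{4a^4S^2}{(1-a)^2}\le\Big(1+\frac{8a^4}{(1-a)^2}\Big)\tilde\ell.$$

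The claim about minimizers follows as in Appendix A.2.

*Proof of (ii).* Use Eq.(12) with $u_+(x)=u_-(x)=\|x\|-2\epsilon$. Every smooth Riemannian manifold has a smooth isometric embedding in some Euclidean space (Nash, 1956), so Assumption 1 can be met. Take the samples $p_{\pm1}$, put $\alpha=a/2$, and let

$$U=\sup_q\big[f_\theta(q)-\mathrm{d_g^2}(p_\theta,q)/(2\alpha)\big].$$

By symmetry, $U$ does not depend on $\theta$. Since $N\ge1$ and $\alpha<1/2$, the objective tends to $-\infty$ at infinity. The supremum is thus attained, and $U\le\frac1{2(1-\alpha)}\le1$. Lifting the curve of Lemma 2(ii) gives

$$U\ge(1+\alpha)/2+\alpha^3/8-o(1)\qquad(\epsilon\to0). \tag{14}$$

**A sphere of maximizers.** Let $(z(\tau),x(\tau))$ be a minimizing geodesic from $p_\theta$ to a maximizer. Let $z^*$ be its final $z$-coordinate and $\xi=\max_\tau\|x(\tau)\|$.

For any unit vector $\omega$, replace $x(\tau)$ by $\omega\max_{\tau'\le\tau}\|x(\tau')\|$. This does not increase $\|\dot x\|$ at almost any time. It does not increase $N$ either, because $N$ is nonincreasing in $\|x\|$. The new curve is therefore no longer than the old one. Hence $(z^*,\xi\omega)$ is a maximizer for every $\omega$.

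We claim that $\xi\ge\alpha^2/10$ when $\epsilon$ is small. Suppose not. The geodesic stays in $\|x\|\le\xi$, and $W(t,\xi)\le(1+\xi)^2W(t,0)$ for $t>0$. Apply Lemma 2(i) with the parameter $(1+o(1))(1+\xi)^2\alpha<1$. Since $2\xi+\xi^2\le0.21\,\alpha^2$, we obtain

$$U\le\frac{1+\alpha(1+\xi)^2}2+o(1)\le\frac{1+\alpha}2+0.105\,\alpha^3+o(1).$$

This contradicts Eq.(14). Fix an $\epsilon$ for which the claim holds.

**A hidden increase of the loss.** Put $\chi(x)=\langle\omega,x\rangle-\|x\|/2$ and $\varphi_\omega=\chi_+^2/4$. Where $\chi>0$, we have

$$\chi\le\|x\|/2,\qquad\|\nabla_x\chi\|^2\le3/4,\qquad\|\nabla_x^2\chi\|\le1/(2\|x\|).$$

Thus $\varphi_\omega$ has a Lipschitz gradient, $\|\nabla_x\varphi_\omega\|\le\|x\|/4$, and $\|\nabla_x^2\varphi_\omega\|\le1$ almost everywhere.

In the frame $(N^{-1}\partial_z,\partial_1,\dots,\partial_m)$, its Riemannian Hessian is block diagonal. The blocks are $\langle\nabla_x\log N,\nabla_x\varphi_\omega\rangle$ and $\nabla_x^2\varphi_\omega$. The first block vanishes unless $z^2/2\ge3/8$ and $\|x\|\le2$. In that region Eq.(11) gives $\|\nabla_x\log N\|\le W_\epsilon^{-1/2}\le2$, so this block also has absolute value at most $1$. Hence $\varphi_\omega$ is $1$-smooth.

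For a sign $\sigma$, define

$$\ell(\sigma,\cdot)=\tfrac12(f_\sigma+\varphi_\omega),\qquad\ell(-\sigma,\cdot)=\tfrac12f_{-\sigma}.$$

These losses satisfy Assumption 2. Since $2\nu=1/(2\alpha)$, Lemma 3 gives $\mathcal L_s(-\sigma)=U/4$. Evaluating at the maximizer $(z^*,\xi\omega)$ gives

$$4\mathcal L_s(\sigma)\ge U+\xi^2/16\ge U+a^4/25600.$$

As $U\le1$, the output $\sigma$ cannot have a ratio below $1+a^4/25600$.

Finally, draw $\sigma$ and $\omega$ independently and uniformly, and compare the algorithm's run with its run on the losses $f_{\pm1}/2$. A query at $(z,x)$ receives the same answer unless $\langle\omega,x\rangle>\|x\|/2$. By Eq.(13), this has probability at most $(3/4)^{(m-2)/2}$. The union bound and averaging argument of Appendix B.3 complete the proof. $\square$
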